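\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The zero set of the Information divergence rates in multiple-hidden i.i.d.\ models with correlated sequences and a common letter distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the two Information divergence rates of the multiple-hidden i.i.d.\ model vanish. On a star tree with any number of leaves, we allow every positive joint law of insertions and deletions that preserves mean length, and all positive emission laws with a common marginal. No higher moment is required. If every two sequences are correlated under the true parameter, the rates vanish exactly when the letter distribution and an explicit family of generating functions are unchanged. Equivalently, the sequences read backwards from a homologous position keep their law. This zero set is always infinite dimensional. We then consider arbitrary trees with independent branches, reversible substitutions with a common stationary law, and an unspecified positive, mean-preserving indel law on each branch. A zero rate now forces the true unrooted tree. For a given root with at least three children, it also forces the true transition law on every branch. On compact parameter sets, possibly of infinite dimension and with one rooting per tree, maximum likelihood is strongly consistent up to these equivalences.
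\end{abstract}

\section{Introduction}

Related biological sequences differ by substitutions, insertions and deletions, and the data do not tell which of their positions correspond. Since the TKF91 model of \citet{TKF}, statistical alignment has dealt with this by summing the probability of the sequences over all alignments. Evolution parameters and trees are estimated from this sum. There is one long sequence per species, so the procedure can only be justified by studying the limit of the normalized log-likelihood. The difference between its values at the true parameter and at another one is an \emph{Information divergence rate}, and the basic question is where this rate vanishes.

For hidden Markov models, it vanishes only when the law of the observed process is unchanged \citep{Leroux,DMOV}. \citet{AHL} give a nonparametric version. Less is known for unaligned sequences. \citet{AGM} proved positivity for pair hidden Markov models when the letter frequencies or the mean direction of the alignment are wrong, and \citet{AM} extended that analysis to context dependent emissions. \citet{AG} introduced the multiple-hidden i.i.d.\ model for $k$ sequences. Her Theorem 2 states that, when the emission laws have a common marginal $f$, both rates are positive if $f$ is not the true marginal. It gives no information on the indel law or on the dependence between homologous letters, and she asked whether the limiting log-likelihoods have a unique maximum.

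Other results concern models with single-letter indels. \citet{Thatte} and \citet{XLF} recover TKF91 parameters and trees from the law of finite sequences. This is a different matter from the positivity of a rate, since distinct laws may be at rate zero from each other. \citet{DR} and \citet{GZ} reconstruct trees, under restrictions on the mutation rates, from correlations between sums of letters over windows. \citet{JP} prove that a uniform input has a positive information rate through the deletion channel for every deletion probability below one.

In this paper we replace the sufficient condition of \citet{AG} by a necessary and sufficient one. We keep her infinite-dimensional parameter set and her first moment assumption, and we add only that the sequences are pairwise correlated under the true parameter.

Section 2 recalls the model and relates the rates to tests.

Section 3 describes the zero set on a star tree. It is never a single point, so the question above has a negative answer in the unrestricted model.

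Section 4 treats arbitrary trees with independent branches and reversible substitutions. There the rates identify the unrooted tree and, for a given root with at least three children, the transition law of each branch, without a parametric form for the indels.

Section 5 derives the consistency of maximum likelihood on compact parameter sets. Some limits of these results are discussed at the end.

\section{The multiple-hidden i.i.d.\ model on a star tree}

\subsection{The model}

Let $\A$ be a finite alphabet with at least two letters, let $k\ge2$ and $K=\{1,\dots,k\}$. We write $1_S$ for the indicator vector of $S\subseteq K$, $1_k=1_K$, and $\|\cdot\|$ for the sum of the coordinates of a vector in $\N^k$. Intervals of positions are intervals of integers.

The homology structure is an i.i.d.\ sequence $\e=(\e_t)_{t\in\Z}$ with law $\pi$ on $\{0,1\}^k\times\N^k$. For a state $e=(\delta,a)$, put $|e|=\delta+a$ and $J(e)=\{i:\delta^i=1\}$. Let $Z_0=0$ and $Z_t-Z_{t-1}=|\e_t|$. The $t$-th \emph{block} $B_t$ consists of the letters at positions $(Z^i_{t-1},Z^i_t]$ of the sequences $X^i$, $i\in K$. Its first letters in the sequences $i\in J(\e_t)$ are \emph{homologous} and have joint law $h_{J(\e_t)}$. Each other letter is an insertion and has law $f$. A \emph{class} is either the set of homologous letters of a block or one inserted letter. Given $\e$, the classes are independent. The parameter is $\theta=(\pi,\{h_J\},f)$, and the subscript $0$ refers to the true parameter $\theta_0$.

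\begin{assumption}\label{a1}
The laws $\pi$, $h_J$ and $f$ are positive, every one-dimensional marginal of every $h_J$ is $f$, and $\sum_e\pi(e)|e|=1_k$.
\end{assumption}

These are the hypotheses of the positivity statement in Theorem 2 of \citet{AG}. We call $\Theta_{marg}$ the set of such parameters and give it the topology of pointwise convergence, which is also that of total variation. Each $X^i$ is i.i.d.\ with law $f$, and $Z_n/n\to1_k$ almost surely. By truncation and Hoeffding's inequality, for every $\theta$ and $\gamma<1$ there is $c>0$ such that
\begin{equation}\label{lower}
\PP_{\theta'}(Z^i_n\le\gamma n)\le e^{-cn}\quad\text{for all $\theta'$ in a neighborhood of $\theta$.}
\end{equation}
The \emph{backward law} of $\theta$ is the law of $(X^i_a)_{i\in K,\,a\le0}$.

\subsection{Observations and likelihoods}

We observe the $k$-tuple of words $\X_n=B_1\cdots B_n$. For a $k$-tuple $x$, let
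\[
P_{\theta,n}(x)=\PP_\theta(\X_n=x),\qquad Q_\theta(x)=\PP_\theta(\exists m\ge0:\ \X_m=x).
\]
The sum $\sum_mP_{\theta,m}(x)$ over all homology structures differs from $Q_\theta(x)$ by a factor free of $x$. The two log-likelihoods are $\ell_n(\theta)=\log P_{\theta,n}(\X_n)$ and $w_n(\theta)=\log Q_\theta(\X_n)$, and $\ell_n\le w_n$.

\begin{defi}
Under $\PP_0$, the Information divergence rates are
\[
D(\theta|\theta_0)=\lim_n\frac{w_n(\theta_0)-w_n(\theta)}n,\qquad
D^*(\theta|\theta_0)=\liminf_n\frac{\ell_n(\theta_0)-\ell_n(\theta)}n .
\]
\end{defi}

We have $Q_\theta(xy)\ge Q_\theta(x)Q_\theta(y)$, and the use of one-letter blocks gives $-C\|Z_n\|\le w_n(\theta)\le0$. Hence $D$ exists and is almost surely constant by the subadditive ergodic theorem \citep{Kingman}, as in Theorem 1 of \citet{AG}. The same holds for $D^*$ when $\ell_1(\theta)$ is integrable. We use a lower limit to avoid this assumption, and statements on $D^*$ are meant almost surely.

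\begin{defi}
A parameter $\theta$ is \emph{separated} from $\theta_0$ if there are a neighborhood $U$ of $\theta$, a constant $c>0$ and events $A_n$, depending on the first $n$ letters of each sequence, such that $\PP_0(A_n\text{ holds eventually})=1$ and $\sup_{\theta'\in U}\PP_{\theta'}(A_n)\le e^{-cn}$ for large $n$.
\end{defi}

For instance, letter frequencies separate $\theta$ from $\theta_0$ when $f\ne f_0$. Point b) below adapts the device in Lemma 10 of \citet{DMOV}.

\begin{lemma}\label{basic}
a) $0\le D\le D^*$. b) If $\theta$ is separated from $\theta_0$, then $D>0$. c) If $\theta$ and $\theta_0$ have the same backward law, then $D=D^*=0$.
\end{lemma}

\begin{proof}
For any function $F\ge0$ and $\lambda>0$, Markov's inequality gives
\begin{equation}\label{markov}
\PP_0\big(F(\X_n)\ge\lambda P_{0,n}(\X_n)\big)\le\lambda^{-1}\sum_xF(x).
\end{equation}
Let $M_n$ be the set of $k$-tuples whose words have lengths in $[n/2,2n]$. Almost surely, $\X_n\in M_n$ eventually. The process $(\X_m)$ visits at most one tuple of each total length, so
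\begin{equation}\label{visits}
\sum_{x\in E}Q_\theta(x)\le2kn\,\PP_\theta(\exists m:\X_m\in E),\qquad E\subseteq M_n .
\end{equation}

a) Take $F=Q_\theta\ind_{M_n}$ and $\lambda=n^3$. By the Borel--Cantelli lemma, $w_n(\theta)\le\ell_n(\theta_0)+3\log n$ eventually. This gives $D\ge0$. For $\theta=\theta_0$ it gives $w_n(\theta_0)-\ell_n(\theta_0)=o(n)$, and hence $D\le D^*$.

b) Let $E_n$ be the set of tuples in $M_n$ whose first letters realize $A_{\lfloor n/2\rfloor}$. Under $\PP_0$, $\X_n\in E_n$ eventually. By \eqref{visits}, $\sum_{E_n}Q_\theta\le e^{-c'n}$ for some $c'>0$ and large $n$. Taking $F=Q_\theta\ind_{E_n}$ and $\lambda=e^{-c'n/2}$, we get $D\ge c'/2$.

c) Couple the blocks $(B_t)_{t\le0}$ under $\theta_0$ with blocks $(B'_t)_{t\le0}$ under $\theta$ so that they produce the same left-infinite sequences. Let $H(x)$ be the probability that these sequences end with $x$. Fix $0<\gamma<1/2$, and put $m=\lfloor(1-\gamma)n\rfloor$, $Y=B_{1-n}\cdots B_0$ and $Y'=B'_{1-m}\cdots B'_0$.

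With probability tending to one, $Y=Y''Y'$ where each word of $Y''$ has at most $2(n-m)$ letters. Then $Y''$ splits into $n-m$ blocks with at most two letters per sequence. Each has $\theta$-probability at least some $c>0$, independent of $\gamma$. By \eqref{markov}, applied under $\theta$ to $H\ind_{M_m}$, we also have $P_{\theta,m}(Y')\ge e^{-\gamma n}H(Y')$ with probability tending to one. On these events,
\[
P_{\theta,n}(Y)\ge c^{n-m}e^{-\gamma n}H(Y')\ge c^{n-m}e^{-\gamma n}H(Y)\ge c^{n-m}e^{-\gamma n}P_{0,n}(Y).
\]
Now $Y$ has the law of $\X_n$ under $\PP_0$, and $\gamma$ is arbitrary. So the positive part of $(\ell_n(\theta_0)-\ell_n(\theta))/n$ tends to zero in probability, and almost surely along a subsequence. Thus $D^*\le0$.
\end{proof}

The proof uses only that the blocks are i.i.d., have mean lengths one, and take every value with positive probability. It will therefore apply in Section 4 as well.

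\section{Information divergence rates on a star tree}

\subsection{The zero set}

Call a function on $\A$ \emph{centered} if its mean under $f$ is zero. Given centered functions $\phi_1,\dots,\phi_k$ and a nonempty set $S\subseteq K$, let
\[
\eta_S(e)=\sum_xh_{J(e)}(x)\prod_{i\in S}\phi_i(x^i)\quad\text{if }S\subseteq J(e),\qquad\eta_S(e)=0\quad\text{otherwise}.
\]
This is zero when $|S|=1$. For $|S|\ge2$, define
\[
c_S=\sum_e\pi(e)\eta_S(e),\qquad
r_S(z)=\frac{\sum_e\pi(e)\eta_S(e)z^{|e|}}{1-\sum_e\pi(e)z^{|e|}},\qquad z\in[0,1]^k\setminus\{1_k\},
\]
where $z^v=\prod_iz_i^{v_i}$. We write $c_{ij}$ and $r_{ij}$ when $S=\{i,j\}$. The function $r_S$ is continuous. It is real analytic in any group of variables ranging over $(0,1)$ when the others are set to $1$. By Assumption \ref{a1}, for nonnegative $\beta_1,\dots,\beta_k$ not all zero,
\begin{equation}\label{pole}
\lim_{u\downarrow0}u\,r_S(e^{-u\beta_1},\dots,e^{-u\beta_k})=\frac{c_S}{\beta_1+\dots+\beta_k}.
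\end{equation}

\begin{assumption}\label{a2}
Under $\theta_0$, for all $i\ne j$ there are centered $\phi_i,\phi_j$ with $c_{ij}\ne0$.
\end{assumption}

This holds, whatever $\pi_0$, if the emissions come from a stationary continuous time Markov substitution process with transition matrices $p_t$ and branch lengths $t_i$. Indeed, $c_{ij}$ is then a positive multiple of the scalar product $\langle p_{t_i}\phi_i,p_{t_j}\phi_j\rangle_f$, and $p_t$ is invertible on centered functions.

\begin{thm}\label{main}
Let $k\ge2$ and $\theta,\theta_0\in\Theta_{marg}$, and let $\theta_0$ satisfy Assumption \ref{a2}. The following are equivalent:
\begin{itemize}
\item[i)] $D(\theta|\theta_0)=0$;
\item[ii)] $D^*(\theta|\theta_0)=0$;
\item[iii)] $f=f_0$, and $r_S=r_{0,S}$ for all $S$ with $|S|\ge2$ and all centered $\phi_1,\dots,\phi_k$;
\item[iv)] $\theta$ and $\theta_0$ have the same backward law.
\end{itemize}
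When they fail, $\theta$ is separated from $\theta_0$ and both rates are positive. The implications iii) $\Rightarrow$ iv) $\Rightarrow$ ii) $\Rightarrow$ i) do not require Assumption \ref{a2}.
\end{thm}

The backward direction appears because insertions lie to the right of homologous letters. Before proving the theorem, we show that uniqueness always fails in $\Theta_{marg}$.

\begin{cor}\label{gauge}
For every $\theta_0\in\Theta_{marg}$, both rates vanish on an infinite-dimensional family of parameters with the true emission laws but with a different law of $Z_1$.
\end{cor}

\begin{proof}
Let $\iota=(0,a)$ with $a\ne0$, and put $\pi_0=0$ outside the state space. For small $\gamma>0$,
\[
\pi(e)=(1-\gamma)\pi_0(e)+\gamma\pi_0(e-\iota)+\gamma\ind\{e=0\}-\gamma\ind\{e=\iota\}
\]
is a positive law with mean lengths one. The numerator and denominator of each $r_S$ are both multiplied by $1-\gamma+\gamma z^a$, so iii) holds. The generating function of $Z_1$ changes by $\gamma(1-z^a)(1-\EE_0z^{Z_1})$. These changes are linearly independent as $a$ varies, and iii) is preserved under convex combinations of the resulting laws $\pi$.
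\end{proof}

The main part of the proof of Theorem \ref{main} is to show that a parameter which is not separated from $\theta_0$ satisfies iii). We introduce densities of letter patterns, show that they can be estimated without the alignment, and recover the $r_S$ from them. By homogeneity we may assume $|\phi_i|\le1$.

\subsection{Pattern densities}

A \emph{pattern} consists of a nonzero vector $m\in\N^k$, with support $I$, and of gaps $d_{i,l}\ge1$ for $1\le l<m_i$. A \emph{placement} $a\in\Z^I$ tests the $m_i$ letters of $X^i$ at positions $a_i$, $a_i+d_{i,1}$, $a_i+d_{i,1}+d_{i,2},\dots$ Let $\Psi(a)$ be the product of the $\phi_i(X^i_b)$ over all tested letters, and let $\psi(a)=\EE_\theta[\Psi(a)\mid\e]$.

A nonempty set $I'\subseteq I$ is \emph{balanced} if $2\max_{i\in I'}m_i\le\sum_{i\in I'}m_i$. The vector $m$ is \emph{tight} if no proper subset of $I$ is balanced.

A \emph{diagram} of $m$ is a sequence $(S_1,\dots,S_q)$ of sets with at least two elements, called \emph{columns}, such that $\sum_t1_{S_t}=m$. Attach a variable $z_{i,l}\in(0,1)$ to each gap, and put $z_{i,0}=z_{i,m_i}=1$. Let $\zeta_t$ be the vector whose $i$-th coordinate is $z_{i,l}$, where $l$ is the number of columns among $S_1,\dots,S_t$ that contain $i$. If $m$ is tight, then $\zeta_t\ne1_k$ for $t<q$, since otherwise $S_1\cup\dots\cup S_t$ would be a balanced proper subset of $I$. For tight $m$ we can thus define
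\begin{equation}\label{diagram}
\Sigma_m=\sum_{(S_1,\dots,S_q)}r_{S_1}(\zeta_1)\cdots r_{S_{q-1}}(\zeta_{q-1})\,c_{S_q}.
\end{equation}

\begin{lemma}\label{density}
Fix a pattern with $m$ tight.
\begin{itemize}
\item[a)] There is a constant $C$, depending only on the pattern, such that for each $i\in I$ and each value of $a_i$, at most $C$ placements have $\psi(a)\ne0$.
\item[b)] As $R\to\infty$, $R^{-1}\sum_{a\in[1,R]^I}\psi(a)$ converges, almost surely and in mean, to the coefficient of $\prod z_{i,l}^{d_{i,l}}$ in $\Sigma_m$.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{graph of a placement} joins $i,j\in I$ when a tested letter of $X^i$ is homologous to a tested letter of $X^j$. If $\psi(a)\ne0$, every tested letter is homologous to another one, because the $\phi_i$ are centered. Each component of the graph is then balanced, so the graph is connected. There are boundedly many ways to choose a spanning tree and the ranks of the tested letters that realize its edges. This choice and one coordinate of $a$ determine $a$, which proves a).

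Let $V_t$ be the sum of $\psi(a)$ over the placements for which $B_t$ is the first block containing a tested letter. By the same argument, it has boundedly many nonzero terms. The sequence $(V_t)$ is stationary and ergodic. Connectedness and $Z_t/t\to1_k$ imply that $a_i/t\to1$ as $t\to\infty$, uniformly over these terms. So the sum in b) is $V_1+\dots+V_R+o(R)$. The normalized sum is bounded by a), and converges to $\EE_\theta V_1$.

A nonzero term of $V_1$ is given by a diagram and by the indices $1=t_1<\dots<t_q$ of the blocks that carry its columns. Multiplied by $\prod z_{i,l}^{d_{i,l}}$, it equals
\begin{equation}\label{term}
\prod_{s=1}^q\eta_{S_s}(\e_{t_s})\prod_{s=1}^{q-1}\zeta_s^{\,Z_{t_{s+1}-1}-Z_{t_s-1}} .
\end{equation}
Sum over all gaps and take expectations. The sums over the differences $t_{s+1}-t_s$ are absolutely convergent geometric series, and they give \eqref{diagram}.
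\end{proof}

\subsection{Estimation of the pattern densities}

We first distinguish related windows from independent ones. The statistic is a window correlation in the spirit of \citet{DR}. The union bound over coarse alignments is the strategy used by \citet{JP} for the deletion channel.

\begin{lemma}\label{anchor}
Under Assumption \ref{a2}, there are $c_0>0$ and sets $E^{ij}_L\subseteq\A^L\times\A^L$, $i<j$, such that $f_0^{\otimes2L}(E_L^{ij})\le e^{-c_0L}$ for large $L$ and $\PP_0\big((X^i_{1:L},X^j_{1:L})\in E^{ij}_L\big)\to1$.
\end{lemma}

\begin{proof}
Choose $\phi_i,\phi_j$ with $\gamma=c_{0,ij}>0$. Let $N,W$ be integers and $H=NW$. A \emph{tile} is a square $(a_0,a_0+H]\times(b_0,b_0+H]$ with $a_0,b_0\in W\N$. It is \emph{bright} if its score
\[
\sum_{1\le a,b\le H,\ |a-b|\le3W}\phi_i(X^i_{a_0+a})\,\phi_j(X^j_{b_0+b})
\]
is at least $\gamma H/2$. Let $E_L^{ij}$ be the event that $[1,L]^2$ contains $s=\lceil L/(4H)\rceil$ bright tiles whose projections on both axes are disjoint and increasing.

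We use the Hanson--Wright inequality \citep{RV}: a bilinear form with matrix $M$ in independent centered variables bounded by one exceeds $t$ with probability at most $2\exp\{-c\min(t^2/\|M\|_F^2,\,t/\|M\|_{op})\}$, where $c$ is absolute. Here $\|M\|_F^2\le7HW$ and $\|M\|_{op}\le7W$. For independent sequences, a tile is therefore bright with probability at most $2e^{-c_1N}$, where $c_1$ depends only on $\gamma$. For $N$ large, whatever $W$,
\[
f_0^{\otimes2L}(E_L^{ij})\le\binom{\lfloor L/W\rfloor}{s}^2(2e^{-c_1N})^s\le\big(2(4eN)^2e^{-c_1N}\big)^s\le e^{-s}.
\]

Under $\PP_0$, divide the blocks into consecutive groups of $H+2W$. Call a group \emph{straight} if, for every $t\le H+2W$, its first $t$ blocks have between $t-W$ and $t+W$ letters in each of the two sequences, and if the sum of the $\eta_{\{i,j\}}(\e_t)$ over the group is at least $0.9\gamma H$. For fixed $N$, this has probability tending to one as $W\to\infty$. Attach to a straight group the tile whose corner is the first grid point at or after the start of the group. This tile lies inside the group.

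The score includes the homologous pair of the $t$-th block, if there is one, for all $2W\le t\le H-W$. Its mean given $\e$ is thus at least $0.9\gamma H-5W$. Given $\e$, each term of the score is correlated with at most two terms: itself, and the term formed by the homologous partners of its two letters. So the conditional variance is at most $14HW$. Fix $N$ large, and then $W$ large. By Chebyshev's inequality, given the previous groups, a group is straight and has a bright tile with probability at least $3/4$. The square $[1,L]^2$ contains $(1+o(1))L/(H+2W)$ groups, and the claim follows.
\end{proof}

\begin{prop}\label{estim}
Under Assumption \ref{a2}, suppose that $f=f_0$ and that $\Sigma_m\ne\Sigma_{0,m}$ for some tight $m$ and some centered functions. Then $\theta$ is separated from $\theta_0$.
\end{prop}

\begin{proof}
Choose gaps for which the coefficients of $\Sigma_m$ and $\Sigma_{0,m}$, say $\varsigma$ and $\varsigma_0$, differ. Let $L$ be large and $R=L^{2k+4}$, and put
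\[
\Phi(x)=\frac1R\sum_{a\in\prod_{i\in I}(x_i+L,\,x_i+L+R]}\Psi(a),\qquad x\in\Z^k .
\]
Note that $|\Phi|\le R^k$. We write $o_L(1)$ for deterministic quantities that tend to zero as $L\to\infty$. An event is \emph{very likely} if, for fixed $L$, its complement has probability exponentially small in $n$, uniformly over a neighborhood of $\theta$. Steps 1 to 3 also apply with $\theta_0$ in place of $\theta$.

\emph{Step 1: locating related windows.}
For $i<j$, call $(x_i,x_j)$ an \emph{anchor} if the letters of $X^i$ and $X^j$ in the windows $(x_i,x_i+L]$ and $(x_j,x_j+L]$ form an element of $E_L^{ij}$. An anchor is \emph{true} if these windows contain a homologous pair, and \emph{false} otherwise. Call a set \emph{admissible} if it is contained in $\Gamma-[1,L]^2$, where $\Gamma$ is a sequence of lattice points strictly increasing in both coordinates. The true anchors form an admissible set. An admissible set has at most $L^2$ points on each horizontal or vertical line.

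Let $\varrho=2e^{-c_0L}$ and $s=\lceil\varrho^{1/20}(n+1)\rceil$. Suppose that an admissible subset of $[0,n]^2$ contains $2L^3s$ false anchors. Assign each to a point of $\Gamma$ from which it arises. At least $2Ls$ points of $\Gamma$ are used. Keeping every $2L$-th of them, we obtain $s$ false anchors whose windows are disjoint and increasing in both sequences.

Fix $\e$ and $s$ such pairs of windows, none containing a homologous pair. Consider the couples $(l,l')$ for which the $l$-th window of $X^i$ and the $l'$-th window of $X^j$ contain a homologous pair. They form a chain in $[1,s]^2$, so there are fewer than $2s$ of them. By Tur\'an's theorem, we can keep at least $s/5$ indices with no such couple among them. All letters in the corresponding windows are independent. For parameters near $\theta$, these pairs of windows are therefore all anchors with conditional probability at most $\varrho^{s/5}$. For $L$ large, the union bound gives
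\[
\binom{n+1}{s}^2\varrho^{s/5}\le(e^2\varrho^{1/10})^s\le e^{-s}.
\]
Very likely, then, every admissible subset of $[0,n]^2$ contains at most $\vartheta n$ false anchors, where $\vartheta=4L^3\varrho^{1/20}$.

Let $\widehat G_{ij}$ be a largest admissible set of anchors in $[0,n]^2$, chosen by a fixed rule. It is a function of the letters. It has at least as many points as there are true anchors in $[0,n]^2$, so very likely it misses at most $\vartheta n$ of them. Define
\begin{align*}
\widehat G&=\{x\in[0,n]^k:(x_i,x_j)\in\widehat G_{ij}\text{ for all }i<j\},\\
G&=\{x\in\Z^k:(x_i,x_j)\text{ is a true anchor for all }i<j\}.
\end{align*}
In either set, one coordinate determines the point up to $L^{2k}$ choices. Hence, very likely,
\begin{equation}\label{symdiff}
R^k\,\big|\widehat G\,\triangle\,(G\cap[0,n]^k)\big|\le R^kk^2L^{2k}\vartheta n=o_L(1)\,n .
\end{equation}

\emph{Step 2: averaging.}
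For $x\in G$, the $k$ intervals $\{t:Z^i_t\in[x_i,x_i+L)\}$ meet pairwise, so they have a common point. Assign $x$ to the least common point. For $F\in\{1,\Phi\}$, let $Y_t(F)$ be the sum of $F(x)$ over the points assigned to $t$. There are at most $L^k$ such points, so $(Y_t(F))$ is a bounded stationary sequence.

The variable $Y_t(F)$ is determined by the blocks and states with indices within $N$ of $t$, provided that the $N$ blocks on each side contain enough letters of every sequence. This proviso concerns the same states, and its probability tends to one as $N\to\infty$. Thus $Y_t(F)$ lies between two bounded functions of these finitely many variables whose means are arbitrarily close. These means are continuous in the parameter. By Hoeffding's inequality along residue classes modulo $2N+1$, it is very likely that
\[
\max_{l\le2n}\Big|\sum_{t=0}^lY_t(F)-l\,\EE_\theta Y_0(F)\Big|\le n/L .
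\]
Let $\sigma_n=\max\{t:Z_t\le n1_k\}$. By \eqref{lower}, very likely $\sigma_n\le2n$. The set of points assigned to $0,\dots,\sigma_n$ differs from $G\cap[0,n]^k$ only in points of $G$ with a coordinate within $L$ of $0$ or $n$. Their number is bounded independently of $n$. Together with \eqref{symdiff}, this shows that very likely
\begin{equation}\label{average}
\Big|\frac1n\sum_{x\in\widehat G}F(x)-\frac{\sigma_n}n\,\EE_\theta Y_0(F)\Big|\le o_L(1),\qquad F\in\{1,\Phi\}.
\end{equation}

\emph{Step 3: the effect of selecting anchors.}
We claim that
\begin{equation}\label{bias}
\big|\EE_\theta Y_0(\Phi)-\varsigma\,\EE_\theta Y_0(1)\big|\le o_L(1)\big(1+\EE_\theta Y_0(1)\big).
\end{equation}
In this step, constants do not depend on $L$. Let $\tau=\min\{t:Z_t\ge L1_k\}$. Call a letter \emph{frozen} if its class has a letter at a position at most $L$. Let $\F$ be generated by $\tau$, $(\e_t)_{t\le\tau}$ and the frozen letters. Only points $x\in(-L,0]^k$ can be assigned to $0$. For each of them, the event that it belongs to $G$ and is assigned to $0$ is in $\F$.

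Fix such an $x$. All letters tested in $\Phi(x)$ have positive positions, and each sequence has at most $kL$ frozen letters at positive positions. If a placement tests no frozen letter, then $\EE_\theta[\Psi(a)\mid\F,\e]=\psi(a)$. Suppose that it tests one, and that one of these two quantities is nonzero. A component of its graph with no frozen tested letter would be a balanced proper subset of $I$. So every component has a frozen tested letter. The counting argument of Lemma \ref{density} then leaves $O(L)$ positions for each component, and $O(L^k)$ placements in all. Therefore
\[
\EE_\theta[\Phi(x)\mid\F,\e]=\frac1R\sum_a\psi(a)+O(L^k/R),
\]
with the same range of summation as in $\Phi(x)$.

By Lemma \ref{density} a), the first term is bounded. On the event $\|Z_\tau\|\le\sqrt R$, it changes by $O(R^{-1/2})$ if the range is replaced by $\prod_{i\in I}(Z^i_\tau,Z^i_\tau+R]$. The states after $\tau$ are i.i.d.\ and independent of $\F$, so Lemma \ref{density} b) gives
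\[
\big|\EE_\theta[\Phi(x)\mid\F]-\varsigma\big|\le o_L(1)+C\,\ind\{\|Z_\tau\|>\sqrt R\}.
\]
By Wald's identity and \eqref{lower}, $\EE_\theta\|Z_\tau\|=k\EE_\theta\tau=O(L)$. Multiply by the indicator that $x$ belongs to $G$ and is assigned to $0$, take expectations and sum over $x$. The last term contributes $O(L^{k+1}/\sqrt R)=O(1/L)$, which proves \eqref{bias}.

\emph{Step 4: the test.}
With only a first moment, $\sigma_n/n$ need not concentrate at an exponential rate. We eliminate it by taking a ratio. Let $\gamma=\PP_0(Z_1\ne0)/2$, and consider the event
\[
|\widehat G|\ge\gamma n\quad\text{and}\quad\Big|\frac1{|\widehat G|}\sum_{x\in\widehat G}\Phi(x)-\varsigma_0\Big|\le\frac{|\varsigma-\varsigma_0|}2 .
\]
By \eqref{average} and \eqref{bias}, it is very likely that the first condition forces the average to be within $o_L(1)$ of $\varsigma$. For $L$ large, the event thus has exponentially small probability, uniformly near $\theta$.

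Under $\PP_0$, Lemma \ref{anchor} shows that $0\in G$ with probability $1-o_L(1)$, and this point is assigned to $0$ when $B_0$ is nonempty. Hence $\EE_0Y_0(1)\ge2\gamma-o_L(1)$. Also $\sigma_n/n\to1$ almost surely. By \eqref{average}, \eqref{bias} and the Borel--Cantelli lemma, for $L$ large the event holds eventually under $\PP_0$. It depends on the first $n+O(1)$ letters of each sequence, so a shift of the index finishes the proof.
\end{proof}

\subsection{From pattern densities to generating functions}

\begin{prop}\label{algebra}
Suppose that $f=f_0$, and fix centered functions with $c_{0,ij}\ne0$ for all $i\ne j$. If $\Sigma_m=\Sigma_{0,m}$ for every tight $m$, then $r_S=r_{0,S}$ for all $S$ with $|S|\ge2$.
\end{prop}

\begin{proof}
Write $\Delta$ for the difference between the values at $\theta$ and $\theta_0$. Write $r_S^V$ for $r_S$ with the variables outside $V$ set to $1$. The vectors $1_{\{i,j\}}$ and $2\cdot1_{\{i,j\}}$ are tight, and their series are $c_{ij}$ and $c_{ij}r_{ij}^{\{i,j\}}$. Hence
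\begin{equation}\label{pairs}
c_{ij}=c_{0,ij}\ne0,\qquad\Delta r_{ij}^{\{i,j\}}=0 .
\end{equation}
We argue by induction on $s=|S|\ge2$. Assume that $\Delta r_T=0$ for $|T|<s$, so that also $\Delta c_T=0$ by \eqref{pole}. After relabeling, it suffices to treat the sets of size $s$ that contain $1$.

The \emph{excess} of $m$ is $\sum_{j\ne1}m_j-m_1$. It is additive over the columns of a diagram. A column $T$ contributes $|T|-2$ if $1\in T$, and $|T|$ otherwise. In a diagram of excess $s-2$, therefore, every column has size at most $s$. If one has size $s$, then it contains $1$ and all the others are pairs $\{1,j\}$.

For any $m$ with $m_1\ge1$, let $\Sigma'_m$ be the sum \eqref{diagram} restricted to the diagrams in which every column contains $1$. It is defined even if $m$ is not tight, because $\zeta_t$ contains the variable $z_{1,t}$. Let $\mathcal M$ be the set of vectors of excess $s-2$ with at least $s-1$ nonzero coordinates among $m_2,\dots,m_k$. The diagrams omitted from $\Sigma'_m$ have only columns of size less than $s$. Thus $\Delta\Sigma'_m=0$ for every tight $m\in\mathcal M$.

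Every $m\in\mathcal M$ can be made tight by adding vectors $1_{\{1,j\}}$ with $j$ in its support. Indeed, raise each nonzero $m_j$, $j\ne1$, to $N3^j$ with $N>k$ large. In a set not containing $1$, the largest coordinate then exceeds the sum of the others. In a proper subset of the support that contains $1$, so does $m_1$.

\emph{Step 1: removing a pair.}
Let $m\in\mathcal M$, $j\ne1$, $m_j\ge1$ and $m^+=m+1_{\{1,j\}}$, and suppose that $\Delta\Sigma'_{m^+}=0$. In this identity put $z_{1,1}=e^{-u}$ and $z_{j,1}=e^{-\beta u}$, multiply by $u$, and let $u\downarrow0$. All factors after the first have finite limits. Let $T$ be the first column. If some $l\in T\setminus\{1,j\}$ has $m_l\ge2$, then $u\,r_T(\zeta_1)\to0$. Otherwise, by \eqref{pole}, the limit is $c_T/(1+\beta)$ if $j\in T$, and $c_T$ if not. Since $\beta>0$ is arbitrary, the coefficient of $1/(1+\beta)$ vanishes. After renumbering the variables, we get
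\[
\sum_T\Delta\big(c_T\Sigma'_{m^+-1_T}\big)=0,
\]
where $T$ ranges over the sets that contain $\{1,j\}$ and whose other elements $l$ have $m_l=1$.

The term $T=\{1,j\}$ is $c_{1j}\Delta\Sigma'_m$. The terms with $2<|T|<s$ vanish by induction. If $|T|=s>2$, the term is a multiple of $\Delta c_T$. Consequently $\Delta\Sigma'_m=0$, provided that $\Delta c_T=0$ for every $T$ of size $s$ in this sum.

\emph{Step 2: the constants.}
Let $1\in S$ and $|S|=s$. We show that
\begin{equation}\label{base}
\Delta c_S=0,\qquad\Delta r_S^{\{1\}}=0 .
\end{equation}
For $s=2$ this follows from \eqref{pairs}. For $s\ge3$, fix $j\in S\setminus\{1\}$ and start from a large tight vector of $\mathcal M$ with support $S$. Use Step 1 to lower $m_j$ to $2$, and then the other $m_l$, $l\in S\setminus\{1\}$, to $1$. No set of size $s$ occurs in these applications. We reach $m=1_S+1_{\{1,j\}}$, for which
\[
0=\Delta\Sigma'_m=r_{1j}^{\{1,j\}}\,\Delta c_S+c_{1j}\,\Delta r_S^{\{1,j\}} .
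\]
Let the variable of sequence $j$ tend to $1$. Then \eqref{pole} gives $2c_{1j}\Delta c_S=0$, and \eqref{base} follows. Step 1 now applies without restriction, so $\Delta\Sigma'_m=0$ for all $m\in\mathcal M$.

\emph{Step 3: adding variables.}
We prove that $\Delta r_S^V=0$ whenever $|S|=s$ and $1\in S\cap V$. We use induction on $|V|$ and, for fixed $V$, on $|S\setminus V|$. The case $V=\{1\}$ is \eqref{base}. For $|V|\ge2$, take $m\in\mathcal M$ with $m_j=2$ on $V\setminus\{1\}$, $m_j=1$ on $S\setminus V$, and $m_j=0$ outside $S\cup V$. Write $z_j=z_{j,1}$ for $j\in V\setminus\{1\}$.

Apart from the final constants, the factors in $\Sigma'_m$ have the form $r_T^{V'}$ with $1\in V'\subseteq V$ and $T\subseteq S\cup V$. By the induction hypotheses, such a factor is the same for both parameters unless
\[
|T|=s,\qquad V'=V,\qquad T\setminus V=S\setminus V .
\]
In that case each $j\in V\setminus\{1\}$ occurs exactly once up to and including the column $T$. So $T$ is preceded by the pairs $\{1,j\}$, $j\in V\setminus T$, in some order, and followed by the pairs $\{1,j\}$, $j\in V\setminus\{1\}$, in some order. In particular $T$ is in position $b+1$, where $b=|V\setminus S|$, and a diagram has at most one such factor. Hence
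\begin{equation}\label{factor}
0=\Delta\Sigma'_m=\Omega\sum_TO_T\,\Delta r_T^V\big(z_{1,b+1},(z_j)_{j\in V\setminus\{1\}}\big).
\end{equation}
Here $O_T$ is the sum over the orders of the preceding pairs, and $\Omega$ is the sum over the orders of the following pairs. Both are the same for the two parameters, and $\Omega$ does not depend on $T$.

Set all variables of $\Omega$ to $e^{-u}$. By \eqref{pole}, $u^{|V|-2}\Omega$ tends to a positive multiple of $\prod_{j\in V\setminus\{1\}}c_{1j}$. So $\Omega$ is a nonzero analytic function, and the sum in \eqref{factor} vanishes identically.

If $b=0$, the sum has the single term $\Delta r_S^V$. Otherwise, let $N$ be its number of terms. Put $z_j=e^{-2^ju}$, $z_{1,t}=e^{-u}$ for $1\le t<b$, and $z_{1,b}=e^{-lu}$ for $l=1,\dots,N$ in turn. By \eqref{pole},
\[
u^bO_T\longrightarrow\frac{\gamma_T}{l+\sum_{j\in V\setminus T}2^j},
\]
where $\gamma_T$ is a positive multiple of $\prod_{j\in V\setminus T}c_{1j}$ and does not depend on $l$. The sets $V\setminus T$ are distinct. Up to the factors $\gamma_T$, the limit is thus a nonsingular Cauchy matrix indexed by $(l,T)$. For some small $u$, the matrix of the $O_T$ is invertible, and it remains so for nearby values of $(z_j)$. It does not involve $z_{1,b+1}$. So every $\Delta r_T^V$ in \eqref{factor} vanishes on an open set, and hence everywhere. This completes the induction, and the case $V=K$ gives $\Delta r_S=0$.
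\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\theta$ is not separated from $\theta_0$. Then $f=f_0$. By Propositions \ref{estim} and \ref{algebra}, $r_S=r_{0,S}$ for all centered functions with $\prod_{i<j}c_{0,ij}\ne0$. By Assumption \ref{a2}, this product is a nonzero polynomial in $(\phi_1,\dots,\phi_k)$. Such functions are therefore dense, and iii) follows by continuity. With Lemma \ref{basic} b), this proves i) $\Rightarrow$ iii) and the statement on separation. Lemma \ref{basic} also gives iv) $\Rightarrow$ ii) $\Rightarrow$ i).

It remains to prove iii) $\Rightarrow$ iv). Test $m_i$ letters of $X^i$ at nonpositive positions, for an arbitrary nonzero $m$, with a possibly different centered function at each letter. For $m_i\ge1$, let $z_{i,m_i}$ now be a variable in $(0,1)$ that records the number of letters from the last tested one up to position $0$, inclusive. We sum as in \eqref{term} over $t_1<\dots<t_q\le0$, with the further factor $\zeta_q^{Z_0-Z_{t_q-1}}$. The generating function of the expectations of these products is
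\[
\sum_{(S_1,\dots,S_q)}r_{S_1}(\zeta_1)\cdots r_{S_q}(\zeta_q),
\]
where each factor is computed with the functions of its own column. No $\zeta_t$ equals $1_k$, so the series converge absolutely. Constants and products of centered functions span all functions of finitely many letters. Hence $f$ and the $r_S$ determine the backward law.
\end{proof}

\section{Extension to an arbitrary tree}

We now require that evolution is independent on different branches, and let the tree be unknown. A \emph{tree parameter} consists of:
\begin{itemize}
\item a rooted tree with leaves $1,\dots,k$, $k\ge3$, whose inner vertices have at least two children;
\item a positive law $f$ on $\A$;
\item for each branch $b$, a positive law $\pi_b$ for $(\delta,a)\in\{0,1\}\times\N$, with $\EE(\delta+a)=1$;
\item for each branch $b$, a stochastic matrix $p_b$ that is reversible for $f$ and has positive entries and positive eigenvalues.
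\end{itemize}
The last condition holds for the transition matrices of any irreducible continuous time process that is reversible for $f$. The root sequence is i.i.d.\ with law $f$. Along $b$, each letter independently draws $(\delta,a)$ from $\pi_b$. It is substituted according to $p_b$ if $\delta=1$, and deleted otherwise. Then $a$ independent letters with law $f$ are inserted to its right. We write $\K_b(x,\cdot)$ for the law of the word that replaces the letter $x$. A block consists of the descendants at the leaves of one root letter, and likelihoods and rates are defined as before. The parameter space is the disjoint union over rooted trees, with pointwise convergence on each.

Let $\Pi$ be the matrix with all rows equal to $f$, and put
\[
g_b(z)=\EE z^{\delta+a},\qquad s_b(z)=\EE[z^a\mid\delta=1],\qquad A_b=\pi_b(\delta=1)\,p_b+\pi_b(\delta=0)\,\Pi .
\]
Denote the coefficients of $g_b$ and $s_b$ by $g_{b,l}$ and $s_{b,l}$. The empty word has probability $g_{b,0}$ under $\K_b(x,\cdot)$, and
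\[
\K_b(x,y_{1:l})=\big\{g_{b,l}f(y_1)+s_{b,l-1}\big(A_b(x,y_1)-f(y_1)\big)\big\}\prod_{t=2}^lf(y_t).
\]
Given $f$, knowing $\K_b$ is thus the same as knowing $(g_b,s_b,A_b)$. One cannot hope to identify more, since the likelihoods depend on a branch only through $\K_b$. In the TKF91 model with equal insertion and deletion rates $\lambda$ and branch length $t$,
\begin{equation}\label{tkf}
\frac1{1-g_b(z)}=\frac1{1-z}+\kappa,\qquad s_b(z)=\frac1{1+\kappa(1-z)},
\end{equation}
with $\kappa=\lambda t$.

\begin{thm}\label{tree}
Let $\theta$ and $\theta_0$ be tree parameters.
\begin{itemize}
\item[a)] If $D(\theta|\theta_0)=0$, then $f=f_0$ and the unrooted trees are equal (a root with two children is suppressed).
\item[b)] Suppose that the rooted trees are equal and that the root has at least three children. Each of $D=0$ and $D^*=0$ is equivalent to: $f=f_0$ and $\K_b=\K_{0,b}$ for every branch $b$.
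\item[c)] If the rooted trees are equal and the root has two children, b) holds with one change. The condition on the two root branches becomes that the two-sequence models at the children of the root satisfy iii) of Theorem \ref{main}.
\item[d)] Suppose that $D=0$ and that both roots have at least three children. Under $\theta_0$, every branch on the path between the two roots satisfies \eqref{tkf} for some $\kappa>0$.
\end{itemize}
\end{thm}

Point d) contrasts with the pulley principle for reversible models without indels \citep{Felsenstein}, by which the likelihood does not depend on the root. Here, among roots with at least three children, the true one is identified as soon as none of its branches satisfies \eqref{tkf}.

Point b) covers the three-leaf model simulated by \citet{AG}. There the branch lengths are known, $g_b$ determines $\lambda$ and the survival probability $e^{-\lambda t}$, and $A_b$ then determines the substitution rate.

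In the proof, the log-determinant distance is that of \citet{Steel}, and the recovery of branch matrices from triples of leaves is in the spirit of \citet{Chang}.

\begin{proof}
For a vertex $v$ and a descendant $i$, define $g_{vi}$ and $s_{vi}$ as above for the whole path from $v$ to $i$. Thus $g_{ii}(z)=z$, $s_{ii}=1$ and, if $b=(v,x)$ is the first branch of the path,
\begin{equation}\label{compose}
g_{vi}=g_b\circ g_{xi},\qquad s_{vi}=(s_b\circ g_{xi})\,s_{xi}.
\end{equation}
For any vertices $x,y$, let $C_{xy}$ be the ordered product of the $A_b$ along the path from $x$ to $y$. Each $A_b$ is self-adjoint for $\langle\cdot,\cdot\rangle_f$, fixes constants, and has eigenvalues in $(0,1)$ on centered functions.

Let $v$ be the last common ancestor of the leaves $i$ and $j$. The sequence at $v$ is i.i.d.\ with law $f$. So $(X^i,X^j)$ follows a star model with two leaves, whose parameter lies in $\Theta_{marg}$ and depends continuously on $\theta$. Its generating function is
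\[
r_{ij}(z,w)=\langle\phi_i,C_{ij}\phi_j\rangle_f\;zw\,R_{ij}(z,w),\qquad R_{ij}(z,w)=\frac{s_{vi}(z)s_{vj}(w)}{1-g_{vi}(z)g_{vj}(w)} .
\]
Assumption \ref{a2} holds because $C_{ij}$ is invertible.

Suppose that $\theta$ is not separated from $\theta_0$, which is the case if $D=0$. Then no two-leaf model is separated either. By Theorem \ref{main} and \eqref{pole}, the two parameters have the same $f$, $C_{ij}$ and $R_{ij}$. We call a quantity \emph{determined} if it can be computed from these.

The numbers $-\log\det C_{ij}$ are the distances between leaves for the positive branch weights $-\log\det A_b$. A tree with positive weights and no vertex of degree two is determined by the distances between its leaves \citep{Buneman}. This proves a).

Put $\xi_{vi}=(1-g_{vi})^{-1}-1/2$ and $\alpha_{vi}=s_{vi}/(1-g_{vi})$. When $v$ is the last common ancestor of $i$ and $j$, a direct computation gives, for $z,w\in(0,1)$,
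\begin{equation}\label{split}
\alpha_{vi}(z)=R_{ij}(z,1),\qquad\xi_{vi}(z)+\xi_{vj}(w)=\frac{R_{ij}(z,1)R_{ij}(1,w)}{R_{ij}(z,w)} .
\end{equation}

Assume that the rooted trees are equal. Let $v$ be an inner vertex, other than a root with two children, and let $i,j$ be leaves below different children of $v$. If $v$ is the root, take a leaf $l$ below a third child. The sums in \eqref{split} for the three pairs determine $\xi_{vi}$. If $v$ has a parent $u$, take a leaf $l$ below another child of $u$. The pairs $(i,l)$ and $(j,l)$ determine $\xi_{ui}(z)-\xi_{uj}(w)$. Since $g_{uv}$ is strictly increasing, this difference vanishes exactly when $g_{vi}(z)=g_{vj}(w)$, and this happens at some point of $(0,1)^2$. At that point, $\xi_{vj}(w)$ is half of the sum in \eqref{split}. Keeping this $w$ and varying $z$ determines $\xi_{vi}$.

In both cases $g_{vi}$ is determined, and so is $s_{vi}$, through $\alpha_{vi}$. For a branch $b=(v,x)$ above $i$, \eqref{compose} then determines $g_b$ and $s_b$ on an interval, and hence everywhere. With the same three leaves,
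\[
C_{ij}C_{lj}^{-1}C_{li}=C_{iv}C_{vi}=C_{ix}A_b^2C_{xi}.
\]
Working upwards from the leaves, this determines $A_b^2$ and its positive square root $A_b$. The condition in b) is therefore necessary.

If the root has two children $x$ and $y$, the argument determines all branches except the two at the root. For leaves $i$ below $x$ and $j$ below $y$,
\[
C_{ij}=C_{ix}C_{xy}C_{yj},\qquad R_{ij}(z,w)=s_{xi}(z)s_{yj}(w)R_{xy}\big(g_{xi}(z),g_{yj}(w)\big).
\]
So $C_{xy}$ and $R_{xy}$ are determined, and the condition in c) is necessary.

Conversely, under the condition in b) the block laws are equal. Under the condition in c), the sequences at $x$ and $y$ have the same joint backward law for both parameters, by Theorem \ref{main}. They pass through the same kernels $\K_b$, so the backward laws at the leaves are equal. In both cases Lemma \ref{basic} c) gives $D=D^*=0$. Since $0\le D\le D^*$, this proves b) and c).

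For d), let $\rho_0\ne\rho$ be the roots of $\theta_0$ and $\theta$. Fix a leaf $j$ reached from $\rho$ by a branch off the path between the roots. For each vertex $v$ of the path, choose a leaf $i$ reached from $v$ by a branch off the path, using a different branch from that of $j$ if $v=\rho$. The last common ancestor of $i$ and $j$ is $v$ under $\theta_0$ and $\rho$ under $\theta$. By \eqref{split}, under $\theta_0$ the function $\alpha_{vj}$ does not depend on $v$, and $\xi_{vj}$ depends on $v$ only through an additive constant. Compare the two ends of a branch $b$ of the path and use \eqref{compose}. This gives \eqref{tkf} on an interval, and hence on $[0,1)$. Finally $\kappa>0$, because $g_b(0)>0$.
\end{proof}

\section{Consistency of maximum likelihood estimators}

The tests constructed above are locally uniform in the parameter. This allows us to follow the covering argument of \citet{Wald} in infinite dimension.

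\begin{thm}\label{mle}
Let $\Theta'$ be a compact set containing $\theta_0$, of one of two kinds:
\begin{itemize}
\item a subset of $\Theta_{marg}$, with $\theta_0$ satisfying Assumption \ref{a2};
\item a set of tree parameters in which each unrooted tree has at most one rooting.
\end{itemize}
Let $\hat\theta_n\in\Theta'$ satisfy $w_n(\hat\theta_n)\ge w_n(\theta_0)$, as any maximizer of $w_n$ does. Then, $\PP_0$-almost surely, every limit point $\theta$ of $(\hat\theta_n)$ has $D(\theta|\theta_0)=0$. In the second case the estimated tree is eventually the true one. If its root has at least three children, the estimated $\K_b$ also converge to the true ones in total variation.
\end{thm}

\begin{proof}
By Theorem \ref{main} and the proof of Theorem \ref{tree}, every $\theta\in\Theta'$ with $D>0$ is separated from $\theta_0$. Take its neighborhood $U$ and the sets $E_n$ of the proof of Lemma \ref{basic} b). Then $\sup_{\theta'\in U}\sum_{x\in E_n}Q_{\theta'}(x)$ is exponentially small. We shall move the supremum inside the sum by the method of types.

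Write $Q_{\theta'}(x)$ as the sum of the probabilities of the complete histories that produce $x$ and end with a nonempty block. Let $Q^+_{\theta'}(x)$ be the contribution of the histories in which some ancestral sequence has more than $Nn$ letters, and let $Q^-_{\theta'}(x)$ be the rest. In the star model, the length of the ancestral sequence is the number of blocks. For $x\in M_n$, a history of the first kind requires the first $Nn$ letters at some vertex to leave at most $2n$ descendants at a leaf below it. After shrinking $U$, \eqref{lower} gives $Q^+_{\theta'}(x)\le ke^{-cNn}$, with $c$ independent of $N\ge4$. Since $w_n(\theta_0)/n$ has a finite deterministic limit, we can fix $N$ so that, almost surely, $\sup_UQ^+_{\theta'}(\X_n)\le e^{-n}Q_{\theta_0}(\X_n)$ eventually.

The probability of each remaining history is a monomial in the coordinates of $\theta'$. The exponents of the finitely many emission parameters are $O(n)$. The exponents $N_e$ of each indel law satisfy $\sum_eN_ev(e)=O(n)$, where $v(e)$ is one plus the number of letters produced by the state $e$. For every $\gamma>0$,
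\[
\sum_{(N_e)}\exp\Big(-\gamma\sum_eN_ev(e)\Big)=\prod_e\big(1-\exp(-\gamma v(e))\big)^{-1}<\infty .
\]
So only $e^{o(n)}$ different monomials occur as $x$ ranges over $M_n$. For each, choose a point of $U$ at which it is at least half its supremum over $U$. Let $U_n$ be the set of chosen points. Then $\sup_UQ^-_{\theta'}\le2\sum_{\theta'\in U_n}Q_{\theta'}$ on $M_n$, and $\sum_{x\in E_n}\sup_UQ^-_{\theta'}(x)$ is exponentially small. By \eqref{markov} and the Borel--Cantelli lemma,
\[
\limsup_n\frac1n\sup_{\theta'\in U}\big(w_n(\theta')-w_n(\theta_0)\big)<0\qquad\PP_0\text{-almost surely}.
\]
Thus $\hat\theta_n\notin U$ eventually. The parameter space is second countable, so countably many such neighborhoods, taken open, cover $\{\theta\in\Theta':D>0\}$. This proves the statement on limit points. The rest follows from compactness and Theorem \ref{tree}.
\end{proof}

\section{Discussion}

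For pairwise correlated sequences with a common letter distribution, Theorem \ref{main} says exactly what the limiting likelihoods retain of the star model: the law of the sequences to the left of a homologous position. This is less than the law of one block, as Corollary \ref{gauge} shows. Independence of the branches and reversibility of the substitutions remove the loss when the root is given and has at least three children, even though the indel laws are left unspecified.

Several questions remain open. We have not described the zero set when Assumption \ref{a2} fails, or when the emission laws have different marginals. For two different rootings of one tree, we give only necessary conditions for a zero rate. Finally, Theorem \ref{mle} needs compactness and provides no rate of convergence.

\end{document}
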